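# FINDING POINTS THAT SATISFY THE NECESSARY GLOBAL OPTIMALITY CONDITION FOR A CLASS OF POLYNOMIAL INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a separable polynomial plus a quadratic form over $\{0,\dots,J\}^n$, with the dimension and the degree fixed and $J$ written in binary. For every fixed rational matrix of cross terms, a point satisfying the necessary global optimality condition of Quan, Wu and Li is found in polynomial time, without convexity or sign assumptions. For arbitrary rational cross terms, the condition is met after perturbing the linear coefficients by at most $\varepsilon$ times the norm of the cross terms, in time polynomial in the input length and $1/\varepsilon$. In contrast, global minimization is NP-hard in degree four for every fixed nonzero rational matrix of cross terms.

2020 *Mathematics Subject Classification.* Primary: 90C10, 90C46; Secondary: 90C60, 14P10.

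*Key words and phrases.* Global optimality conditions, polynomial integer programming, coordinatewise minimizer, fixed dimension.

## 1. Introduction

We are concerned with the problem

$$(POP)_I\qquad \min\ f(x)=\sum_{i=1}^n\sum_{k=3}^m b_i^{(k)}x_i^k+\frac12x^TAx+a^Tx\qquad s.t.\quad x\in U_I=\{0,1,\dots,J\}^n,$$

where the data are rational, $A=(a_{ij})$ is symmetric, $m\ge3$ and $J\ge 1$. Let $C=A-\operatorname{diag}(A)$ be the matrix of cross terms, and let $\|C\|=\max_i\sum_j|c_{ij}|$. Then $f(x)=\sum_ip_i(x_i)+\frac12x^TCx$, where each $p_i$ has degree at most $m$.

For $\bar x\in U_I$, put

$$\alpha_{\bar x_i}=\min_{t\in\{0,\dots,J\}\setminus\{\bar x_i\}}\frac{f(\bar x+(t-\bar x_i)e_i)-f(\bar x)}{(t-\bar x_i)^2}-\frac{a_{ii}}2 .$$

Quan, Wu and Li [12] showed that every global minimizer satisfies

$$[NC1]\qquad -\operatorname{diag}(\alpha_{\bar x})\preceq\tfrac12\operatorname{diag}(A),$$

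and that $[NC1]$ is also sufficient when $C=0$. The condition says that no change of a single coordinate lowers $f$. It always has a solution, and it is easy to check at a given point. We ask whether a point satisfying it is also easy to *find*.

If $n$ is part of the input, this search problem is PLS-complete already for $J=1$ [14]. We therefore fix $n$ and $m$ and write $J$ in binary. Coordinate descent can then take exponentially many steps, and every solution can be far from the continuous minimizer (Section 4).

Earlier work answers the question in two situations. The first is when a global minimizer can be computed. This holds for convex $f$ [8], for cubics in two variables [4], and for quadratics in fixed dimension. The last result is due to Ari and Hildebrand [1] and independently to Wei (see the account in [15]). Lokshtanov [9] had earlier treated quadratic forms with bounded integer entries. The second situation is when reflections $x_i\mapsto J-x_i$ make all cross terms nonpositive. Best responses are then monotone, and algorithms for Tarski fixed points apply [2, 7]. To our knowledge, no polynomial bound was known even for $n=3$, $m=4$ and $c_{12}=c_{13}=c_{23}=1$.

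We prove three results, all for fixed $n$ and $m$.

- If $C$ is integral, a point satisfying $[NC1]$ can be found in time polynomial in the input length and $\|C\|$ (Theorem 3.1). The polynomials $p_i$ are arbitrary.
- For arbitrary $C$, one can find a point satisfying $[NC1]$ after each entry of $a$ is changed by at most $\varepsilon\|C\|$, in time polynomial in the input length and $1/\varepsilon$ (Theorem 3.2).
- For $m\ge4$ and every fixed $C\ne0$, global minimization is NP-hard (Theorem 3.3). This sharpens the hardness result for bivariate quartics in [3], whose instances contain the mixed term $x_1^2x_2$.

Thus, for every fixed nonzero $C$ and $m\ge 4$, the necessary condition is tractable although the problem is NP-hard. We do not settle whether the dependence on $\|C\|$ in the first result can be reduced to a polynomial in $\log\|C\|$.

The algorithm rests on two mechanisms. A variable with large curvature cannot travel far unless the objective drops substantially, provided that the variables with small curvature are reoptimized along the way. We prove this by a semialgebraic argument in the spirit of Yomdin's quantitative Sard theorem [16]. For the other variables, we round the increments of the separable terms so that improving steps remain improving. The rounding acts as a penalty centred at the current point, as in Ekeland's principle [6]. The use of geometric scales in local search goes back at least to [11].

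Section 2 collects the tools and definitions. Section 3 contains the algorithms and the hardness result. Section 4 gives examples.

## 2. Preliminary

Throughout, $n$ and $m$ are fixed, and constants, including those in $O(\cdot)$, depend only on them. We put $\gamma=1+\|C\|$, $\nu=2n+2$ and $\Delta q(t)=q(t+1)-q(t)$. A *unit step* is a move $x\to x\pm e_i$ within $U_I$. We use univariate root isolation freely, together with three known results.

**(T1)** A rational polynomial of fixed degree in a fixed number of variables can be minimized over a real box with rational corners in polynomial time, in the sense that a rational point of the box with value within $1/2$ of the minimum is returned [13].

**(T2)** In fixed dimension, a rational quadratic can be minimized exactly over the integer points of a rational polytope in polynomial time [1, Theorem 1.1].

**(T3)** For every semialgebraic family $(Y_\lambda)$ of subsets of $R^d$ there is an integer $K$ with the following property. The projection of each $Y_\lambda$ to a given coordinate is a union of at most $K$ points and open intervals, and over each of these intervals $Y_\lambda$ has a section whose coordinates are all monotone. This follows from definable choice, monotonicity and cell decomposition [5, Chapters 3 and 6].

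The first lemma reduces $[NC1]$ to a condition on unit steps. Minimizers in it are taken over $\{0,\dots,J\}$.

**Lemma 2.1.** *Given a rational polynomial $p$ of degree at most $m$, one can compute in polynomial time a continuous function $q$ on $[0,J]$ with at most $2m+2$ breakpoints, which are integers and include $0$ and $J$. On each piece, either $q-p$ is constant or the piece is a* bridge, *on which $q$ is affine. Moreover:*

*(i) the increments $\Delta q(0),\dots,\Delta q(J-1)$ are nondecreasing;*

*(ii) for integer $h$, every minimizer of $q(t)-ht$ minimizes $p(t)-ht$;*

*(iii) for rational $h$, every minimizer of $q(t)-ht$ that is not interior to a bridge minimizes $p(t)-h't$ for some $h'$, computable in polynomial time, with $|h'-h|\le\frac12$.*

*Proof.* Let $\phi(h)$ be the least minimizer of $p(t)-ht$. It is nondecreasing in $h$ and computable in polynomial time. If $\phi(h)=k$, then $\Delta p(k-1)<h\le\Delta p(k)$, where the first inequality is omitted for $k=0$ and the second for $k=J$. So $k$ lies in $\{0\}$, in $\{J\}$, or in one of the at most $m-1$ maximal runs in $\{1,\dots,J-1\}$ on which $\Delta p(k)>\Delta p(k-1)$. Let $D_1<\dots<D_e$ be those of these sets that meet $\phi(\mathbb Z)$.

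For $s<e$, find by bisection the largest integer $h_s$ with $\phi(h_s)\in D_s$. Put $h_0=-\infty$, $h_e=+\infty$, $l_s=\phi(h_{s-1}+1)$ and $r_s=\phi(h_s)$, with $l_1=0$ and $r_e=J$. Let $q(0)=0$, let $q-p$ be constant on $[l_s,r_s]$, and let $q$ have slope $h_s+\frac12$ on the bridge $[r_s,l_{s+1}]$. The increments inside $[l_s,r_s]$ increase and lie in $[h_{s-1}+1,h_s)$. This proves (i).

If $h\in[h_{s-1}+1,h_s]$, every minimizer of $q(t)-ht$ lies in $[l_s,r_s]$. This interval contains $\phi(h)$, so the minimizer also minimizes $p(t)-ht$. This proves (ii).

Finally, suppose $k\in[l_s,r_s]$ minimizes $q(t)-ht$. Then $h\in[h_{s-1}+\frac12,h_s+\frac12]$. The point $k$ remains a minimizer when $h$ is replaced by the nearest point $h'$ of $[h_{s-1}+1,h_s]$, and (iii) follows from the preceding paragraph. □

Apply the lemma to each $p_i$ and put

$$g(x)=\sum_iq_i(x_i)+\tfrac12x^TCx,\qquad x\in[0,J]^n .$$

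Since $C$ has zero diagonal,

$$g(x+e_i)-g(x)=\Delta q_i(x_i)+(Cx)_i. \tag{1}$$

If $C$ is integral, parts (i) and (ii) show that $[NC1]$ holds at every point of $U_I$ from which no unit step lowers $g$.

**Weights.** The *weight* of the value $k\in\{0,\dots,J\}$ of the $j$th coordinate is

$$w_j(k)=\sup\{|q_j''(t)|:\ t\in[0,J]\setminus\mathbb Z,\ |t-k|<1\}.$$

A move between two points of $U_I$ is *$\theta$-light* if each coordinate that it changes has weight at most $\theta$ both before and after the move. Let $Z_j$ consist of the breakpoints of $q_j$ and, if $p_j''\not\equiv0$, the real parts of the complex roots of $p_j''$. Then $|Z_j|\le3m$. For an integer $\rho\ge1$, call $k$ *$\rho$-regular* if $\operatorname{dist}(k,Z_j)\ge4m\rho$. At most $24m^2\rho$ values fail to be $\rho$-regular.

**Lemma 2.2.** *If $k$ is $\rho$-regular, then $[k-\rho,k+\rho]$ lies inside one piece of $q_j$, and $\max|q_j''|\le2\min|q_j''|$ on this interval.*

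*Proof.* On that piece, $q_j''$ is $0$ or $p_j''$. If $p_j''\not\equiv0$, then for each of its roots $\zeta$ and $|t-k|\le\rho$, the ratio $|t-\zeta|/|k-\zeta|$ lies between $1-\frac1{4m}$ and $1+\frac1{4m}$. Hence $|p_j''(t)/p_j''(k)|\in[\frac34,\frac43]$. □

**Blocks.** For $T\subset\{1,\dots,n\}$, $c\in\{0,\dots,J\}^T$ and $\theta\ge1$, the *block of width $\theta$* is

$$F=F(T,c,\theta)=\{x\in U_I:\ x_T=c,\ w_j(x_j)\le\theta\text{ for }j\notin T\}.$$

Let $\Omega_j(\theta)$ consist of the integers of weight at most $\theta$ and the unit segments joining two such integers. It is a union of $O(1)$ closed intervals, computable in polynomial time for rational $\theta$. For nonempty $F$, put

$$\mu(F)=\min\{g(y):\ y_T=c,\ y_j\in\Omega_j(\theta)\text{ for }j\notin T\}.$$

The *scales* are $1,2,4,\dots,2^{\Lambda-1}$, where the last is the first of these powers that bounds all weights. The number $\Lambda$ is polynomial in the input length.

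**Lemma 2.3.** *For a nonempty block $F$ whose width $\theta$ is a scale, a point $z(F)\in F$ with $g(z(F))\le\mu(F)+n\theta$ can be computed in polynomial time.*

*Proof.* Apply (T1) to $O(1)$ boxes to get a real point with value at most $\mu(F)+\frac12$. Round its fractional coordinates one at a time, each to the better adjacent integer. As a function of the $j$th coordinate, $g$ is $q_j$ plus an affine function, so each rounding costs at most $\theta/8$. □

**Jumps.** A *jump* from $x$ is a move to $z(F)$, where $F\ni x$ is a block whose width $\theta$ is a scale and $g(z(F))\le g(x)-\theta$. Such a move is $\theta$-light. A *best jump* is one with the least value of $g(z(F))$. For $\tau\ge1$, call $x$ *$\tau$-settled* if

$$g(x)\le\mu(F)+\nu\theta\quad\text{for every block }F\ni x\text{ of any real width }\theta\ge\tau .$$

**Lemma 2.4.** *If $x$ admits no jump, or if a best jump from $x$ lowers $g$ by at most $\tau$, then $x$ is $\tau$-settled.*

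*Proof.* Given $F$, replace $\theta$ by the least scale $\theta'\ge\theta$, or by the largest scale if there is none. The resulting block $F'$ contains $x$ and satisfies $\mu(F')\le\mu(F)$ and $\theta'\le2\theta$. The hypothesis gives $g(x)\le g(z(F'))+\max(\theta',\tau)$. Now apply Lemma 2.3. □

## 3. Complexity of the optimality conditions for problem $(POP)_I$

We first show that a coordinate of large weight has few places at which it can take a nearly level step between settled points. Propositions 1–3 do not require $C$ to be integral.

**Proposition 1.** *There are a constant $K\ge1$ and, for each integer $\rho\ge1$, an integer $\Gamma(\rho)\ge6$ depending only on $n,m,\rho$, with the following property.*

*Let $\tau\ge\gamma$ and $H\ge\Gamma(\rho)\tau$. Partition $\{1,\dots,n\}$ into $E,P,Q$, and fix $i\in P$ and $c\in\{0,\dots,J\}^E$. For $j\in P$, let $W_j$ be an interval of length at most $\rho$ inside one piece of $q_j$, on which $|q_j''|\le2H$. Suppose that $|q_i''|\ge H$ on $W_i$. Consider the points $x\in U_I$ such that*

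*(i) $x_E=c$, $[x_j-2,x_j+2]\subset W_j$ for $j\in P$, and $w_j(x_j)\le\tau$ for $j\in Q$;*

*(ii) $x$ and $x+e_i$ are $\tau$-settled, and $|g(x+e_i)-g(x)|\le\tau$.*

*Then $x_i$ takes at most $K$ values on these points.*

*Proof.* Fix the coordinates in $E$ at $c$, and write $g(u,v)$ with $u\in R^P$ and $v\in\Omega=\prod_{j\in Q}\Omega_j(\tau)$. The only term of $g$ that involves both $u$ and $v$ is $u^T\xi$, where $\xi=C_{PQ}v$. Let $Y$ be the set of real triples $(u,v,\xi)$ with $[u_j,u_j+1]\subset W_j$, $v\in\Omega$ and $\xi=C_{PQ}v$ such that

(a) $v$ minimizes both $g(u,\cdot)$ and $g(u+e_i,\cdot)$ over $\Omega$ to within $\nu\tau$;

(b) $|g(u+e_i,v)-g(u,v)|\le\tau$;

(c) $|g(u+e_j,v)-g(u,v)|\le(2\nu+2)H$ for all $j\in P$.

Every point $x$ in the statement gives an element of $Y$. For (a), use the blocks of width $\tau$ with $T=E\cup P$. For (c), the block of width $2H$ that frees only the $j$th coordinate contains $x$ and $x\pm e_j$. Hence $g(x\pm e_j)-g(x)\ge-2\nu H$. These two differences have sum at most $2H$, which gives (c).

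The set $Y$ is defined by a first-order formula of bounded length and degree, in which all coefficients and interval ends are parameters. So (T3) provides a constant $K$ for its projection to $u_i$, independent of $\rho$. Suppose that this projection contains more than $K$ integers. Then over some interval $[k,k+1]$ the set $Y$ has a section with monotone coordinates.

By (1),

$$g(u+e_j,v)-g(u,v)=\Delta q_j(u_j)+(C_{PE}c+C_{PP}u)_j+\xi_j . \tag{2}$$

On $Y$, the first two terms on the right vary by at most $2H\rho+\gamma\rho\le3H\rho$. By (c), each $\xi_j$ therefore varies by at most $M\rho H$, where $M=4\nu+7$.

Cut $[k,k+1]$ into $N=8n^2M\rho^2$ equal parts. By monotonicity and averaging, the ends $(u,v,\xi)$ and $(u',v',\xi')$ of the section over some part satisfy

$$|u_i-u_i'|=\frac1N,\qquad\frac{\|u-u'\|_1}{\rho}+\frac{\|\xi-\xi'\|_1}{M\rho H}\le\frac{2n}N . \tag{3}$$

By (a),

$$g(u+e_i,v)+g(u',v')\le g(u+e_i,v')+g(u',v)+2\nu\tau,$$

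that is, $(u+e_i-u')^T(\xi-\xi')\le2\nu\tau$. The same holds with the two ends interchanged. With (3), this gives

$$|\xi_i-\xi_i'|\le\|u-u'\|_1\|\xi-\xi'\|_1+2\nu\tau\le\frac H{2N}+2\nu\tau .$$

On the other hand, $q_i''$ has constant sign on $W_i$, so $|\Delta q_i(u_i)-\Delta q_i(u_i')|\ge H/N$. By (b), (2) and (3),

$$|\xi_i-\xi_i'|\ge\frac HN-\frac{2n\rho\gamma}N-2\tau .$$

Hence $H\le(4n\rho+4N(\nu+1))\tau$. This is a contradiction if $\Gamma(\rho)=4n\rho+4N(\nu+1)+1$. □

A *$\tau$-walk* is a finite sequence of $\tau$-settled points whose values of $g$ lie in an interval of length $\tau$, and in which each move is a unit step or is $\tau$-light.

**Proposition 2.** *There are integer constants $G\ge6$ and $R_0$ such that, along any $\tau$-walk with $\tau\ge\gamma$, each coordinate takes at most $R_0$ values of weight greater than $G\tau$.*

*Proof.* Put $\rho_{n+1}=G_{n+1}=1$. For $r=n,\dots,1$, define in turn

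$$\beta_r=24m^2(\rho_{r+1}+2),\qquad\omega_{r,s}=K(\beta_r+1)^n\prod_{s'<s}(\omega_{r,s'}+1)\quad(1\le s\le n),$$

$$\rho_r=\omega_{r,n}+2\rho_{r+1},\qquad G_r=2\,\Gamma(2\rho_r+4)\,G_{r+1}.$$

Take $G=G_1$ and $R_0=24m^2(\rho_1+2)$.

Call a value $k$ of the $j$th coordinate *$r$-heavy* if it is $(\rho_r+2)$-regular and $w_j(k)>G_r\tau$. By Lemma 2.2, within distance $\rho_r+2$ of such a value we have

$$H_j\le|q_j''|\le2H_j\quad\text{for some }H_j>G_r\tau/2. \tag{4}$$

Since $H_j>\tau$, the coordinate can change only by unit steps while it is within distance $\rho_r$ of $k$.

The *spread* of a coordinate on a subwalk is its maximum minus its minimum there. An *$r$-stage* is a subwalk of consecutive points together with a set $S$ of $r$ coordinates such that:

- every $j\in S$ has spread at most $2\rho_r$, and some $j\in S$ has spread at least $\rho_r$;
- for $j\in S$, the range of $x_j$ enlarged by $2$ on both sides is an interval $W_j$ inside one piece of $q_j$, on which (4) holds.

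Suppose that some coordinate takes more than $R_0$ values of weight greater than $G\tau$. One of these values is $1$-heavy, and another is at distance greater than $\rho_1$ from it. Follow the walk, forwards or backwards, from the first towards the second until the distance is $\rho_1$. This gives a $1$-stage. Choose an $r$-stage with $r$ as large as possible.

We claim that no coordinate $l\notin S$ is $(r+1)$-heavy at any point $y$ of this stage. Suppose otherwise. Since $\rho_r\ge2\rho_{r+1}$, some point of the stage differs from $y$ by at least $\rho_{r+1}$ in a coordinate of $S$. Follow the walk from $y$ towards that point until a coordinate in $S\cup\{l\}$ first differs from its value at $y$ by $\rho_{r+1}$. This gives an $(r+1)$-stage, a contradiction.

Put $\tau'=G_{r+1}\tau$. By the claim, at each point of the stage every coordinate outside $S$ either has weight at most $\tau'$ or takes one of at most $\beta_r$ values that are not $(\rho_{r+1}+2)$-regular.

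Order $S=\{j_1,\dots,j_r\}$ so that $H_{j_1}\ge\dots\ge H_{j_r}$. Let $s$ be the first index for which the spread of $i=j_s$ exceeds $\omega_{r,s}$. It exists because $\rho_r>\omega_{r,n}$. For each unit segment in the range of $x_i$, choose a unit step of the stage that crosses it. Classify these steps by recording the values of $x_{j_1},\dots,x_{j_{s-1}}$ and, for each $l\notin S$, either the fact that $w_l(x_l)\le\tau'$ or, failing that, the value $x_l$. There are at most $\omega_{r,s}/K$ classes, so some class contains steps across more than $K$ segments.

For this class, let $E$ be the set of coordinates whose values were recorded, let $P=\{j_s,\dots,j_r\}$, and let $Q$ be the rest. Proposition 1, applied with $\tau'$, $H=H_i$ and $\rho=2\rho_r+4$, gives a contradiction. □

We now use this to bound the length of a descent. Let $0<\sigma\le1$ and $\kappa^*\ge\gamma$. Divide a finite sequence of points of $U_I$ into *rounds* as follows. The *level* of a round is the value of $g$ at its first point. The next round begins at the first later point whose value is at least $\sigma$ below that level. Call the sequence *guided* if

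- no point has a value above the level of its round;
- every move from a point that admits a jump is a best jump;
- every other move is a unit step or is $\kappa^*$-light.

In a guided sequence, a jump always starts a new round.

**Proposition 3.** *A guided sequence has $O(\Lambda^n\kappa^*/\sigma)$ rounds.*

*Proof.* Let $N_d$ be the largest number of rounds whose first points agree on some set of $d$ coordinates. Then $N_n=1$, and we must bound $N_0$.

Fix $T$ with $|T|=d<n$, and consider the rounds whose first point satisfies $x_T=c$. Group them by the least scale $\theta$ such that this point lies in $F=F(T,c,\theta)$. There are at most $\Lambda$ groups. Fix one of them.

All levels in the group are at least $\mu(F)$. At the first point of its earliest round, either the move to $z(F)$ is a jump, or the level is already below $\mu(F)+(n+1)\theta$. So, after discarding that round, all levels in the group lie in

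$$[\mu(F),\ \mu(F)+(n+1)\theta]. \tag{5}$$

If $\theta\le2G\kappa^*$, the group has $O(\kappa^*/\sigma)$ rounds.

Otherwise put $\tau=\theta/(2G)>\kappa^*$, and cut (5) into $2G(n+1)$ intervals of length $\tau$. Take the first points of those rounds of the group whose levels lie in one such interval. On the portion of the sequence from the earliest to the latest of these points, $g$ varies by at most $\tau$. Every jump in this portion thus has width at most $\tau$. By Lemma 2.4, the portion with its last point removed is a $\tau$-walk.

By the choice of $\theta$, each of these first points has a coordinate $i\notin T$ with $w_i(x_i)>\theta/2=G\tau$. By Proposition 2, there are at most $nR_0+1$ possibilities for the chosen pair $(i,x_i)$. Hence

$$N_d\le\Lambda\cdot O(\kappa^*/\sigma+N_{d+1}),$$

and the bound follows. □

It remains to carry out a single round quickly. This is where integrality of $C$ is used.

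**Proposition 4.** *Let $C$ be integral, $\sigma=2^{-m}$, $\kappa^*=\gamma G^{4n(m+1)}$ and $x^0\in U_I$. There are a function $\hat g$ on $U_I$, an integer box $I=\prod I_i$ with $x^0\in I\subset U_I$, a number $\kappa\in[\gamma,\kappa^*]$, and a partition of each $I_i$ into intervals, called* parts, *with the following properties. A product of parts is called a* cell.

*(i) $\hat g(x^0)=g(x^0)$, $\hat g\ge g$ on $U_I$, and $\hat g\ge g+\sigma$ outside $I$.*

*(ii) Every unit step that lowers $g$ lowers $\hat g$.*

*(iii) On each cell, $\hat g$ is a quadratic. Given $x\in I$, its cell and this quadratic can be computed in polynomial time.*

*(iv) A part with more than one element contains only values of weight at most $\kappa$. Only $O(\gamma)$ parts contain a value of weight at most $G\kappa$.*

*Proof.* Let $D$ be twice a common denominator of the coefficients of the $p_i$. Then $D\,\Delta q_i(k)$ is an integer for $k=0,\dots,J-1$. Define $\hat q_i$ on $\{0,\dots,J\}$ by $\hat q_i(x_i^0)=q_i(x_i^0)$ and

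$$\Delta\hat q_i(k)=\begin{cases}\lfloor\Delta q_i(k)\rfloor+1-1/D,&k\ge x_i^0,\\ \lceil\Delta q_i(k)\rceil-1+1/D,&k<x_i^0.\end{cases} \tag{6}$$

Put $\hat g(x)=\sum_i\hat q_i(x_i)+\frac12x^TCx$ and $t_i(k)=|\Delta\hat q_i(k)-\Delta q_i(k)|$. The increments are weakly raised to the right of $x_i^0$ and weakly lowered to the left. So $\hat q_i(x_i)-q_i(x_i)$ is the sum of $t_i(k)$ over the segments $[k,k+1]$ between $x_i^0$ and $x_i$. Let $I_i$ be the largest integer interval containing $x_i^0$ all of whose segments satisfy $t_i(k)<\sigma$. This gives (i).

For an integer $h$, the inequality $\Delta q_i(k)<h$ implies $\Delta\hat q_i(k)<h$, and $\Delta q_i(k)>h$ implies $\Delta\hat q_i(k)>h$. Since $Cx$ is integral, (ii) follows from (1).

Cut $I_i$ at $x_i^0$ and at the breakpoints of $q_i$. This gives at most $2m+2$ *stretches*. On a stretch, $\Delta q_i$ is a polynomial of degree less than $m$, and $\Delta\hat q_i$ is an integer sequence plus a constant. The $m$th differences of $\Delta\hat q_i$ are thus integers of absolute value less than $2^m\sigma=1$, so they vanish. Therefore $\hat q_i$ agrees with a polynomial of degree at most $m$ on each stretch.

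The stretches can be computed outwards from $x_i^0$. On the right, inspect the first $m$ segments of a stretch. If it does not end there, interpolate the increments (6) on them by a polynomial $\psi$ of degree less than $m$. Then $\psi+1/D$ is integer-valued, so the stretch continues until the next breakpoint or the first $k$ with $\psi(k)-\Delta q_i(k)\notin[0,\sigma)$. That $k$ is found by root isolation. The left side is symmetric.

At an interior value $k$ of a stretch, the number $S(k)=\Delta\hat q_i(k)-\Delta\hat q_i(k-1)$ is an integer. It differs by less than $1$ from $q_i''(\zeta)$ for some $\zeta\in(k-1,k+1)$. There are two cases.

- If $S$ is not constant on the stretch, it takes each value at most $m$ times. For $\theta\ge1$, the stretch then has only $O(\theta)$ values of weight at most $\theta$.
- If $S$ is a constant $S_0$, call the stretch *quadratic*. By Lemma 2.2, its $1$-regular interior values have weights in $[\,|S_0|-1,\ 2|S_0|+2\,]$.

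Since $G\ge6$, the interval in the second case meets at most two of the bands $(\gamma G^j,\gamma G^{j+1}]$, $j\ge0$. There are at most $2n(m+1)$ stretches in all. So some band with $j\le4n(m+1)$ meets none of these intervals. Take $\kappa=\gamma G^j$.

As parts, take the maximal runs of interior values of weight at most $\kappa$ in quadratic stretches, and make every other value a singleton. This gives (iii). There are $O(1)$ such runs. Any other value of weight at most $G\kappa$ is the end of a stretch, or is not $1$-regular, or lies in a stretch that is not quadratic. There are $O(\gamma)$ such values, which proves (iv). □

**Algorithm.** Take $\sigma$ and $\kappa^*$ as in Proposition 4, and start from any $x\in U_I$.

1. Put $x^0=x$ and $L=g(x)$, and apply Proposition 4.
2. If $g(x)\le L-\sigma$, go to Step 1.
3. If $x$ admits a jump, make a best jump and go to Step 1.
4. If $x$ does not minimize $\hat g$ over its cell, move to a minimizer and go to Step 2.
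5. If some unit step lowers $g$, take it and go to Step 2. Otherwise return $x$.

**Theorem 3.1.** *Let $n$ and $m$ be fixed and let $C$ be integral. The algorithm returns a point of $U_I$ that satisfies $[NC1]$, in time polynomial in $\|C\|$ and the binary length of the input.*

*Proof.* During a round, every move made in Step 4 or 5 strictly lowers $\hat g$. Hence $g(x)\le\hat g(x)\le L$. By Proposition 4(i), every point that passes Step 2 lies in $I$, so Step 4 is well defined. Its moves are $\kappa$-light. The sequence of points is therefore guided, and by Proposition 3 it has $O(\Lambda^n\gamma)$ rounds.

Consider the points at which Step 4 is reached in one round. They admit no jump and have values in $(L-\sigma,L]$, so they form a $\kappa$-walk. By Proposition 2, each coordinate takes at most $R_0$ values of weight greater than $G\kappa$ on this walk. By Proposition 4(iv), each coordinate thus visits $O(\gamma)$ parts, and the walk visits $O(\gamma^n)$ cells. Step 5 is reached only at a minimizer of $\hat g$ over a cell, hence at most once per cell. So the round has $O(\gamma^n)$ moves.

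Each step takes polynomial time. Step 3 examines at most $2^n\Lambda$ blocks using Lemma 2.3, and Step 4 uses (T2). No unit step lowers $g$ at the returned point, so it satisfies $[NC1]$ by Lemma 2.1. □

Multiplying $f$ by a common denominator of the entries of $C$ gives the following.

**Corollary 1.** *For fixed $n$, $m$ and any fixed rational $C$, a point satisfying $[NC1]$ can be found in polynomial time.*

**Theorem 3.2.** *Let $n$ and $m$ be fixed. Given any instance of $(POP)_I$ and a rational $\varepsilon\in(0,1)$, one can compute $\bar x\in U_I$ and $a'$ with $\|a'-a\|_\infty\le\varepsilon\|C\|$ such that $\bar x$ satisfies $[NC1]$ when $a$ is replaced by $a'$. The running time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* The case $C=0$ is separable. Otherwise scale $f$ so that $\|C\|=2/\varepsilon$, and construct $g$. At each point, make the first available move from the following list.

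- A best jump.
- A unit step that lowers $g$ by at least $1$.
- A move of the first coordinate that is interior to a bridge, towards an end of that bridge at which $g$ is least (the upper end in case of a tie). The coordinate moves to the value next to that end, or to the end itself if it is already adjacent.

Interior values of a bridge have weight $0$, and $g$ is affine along the bridge. So the sequence is guided, with $\sigma=1$ and $\kappa^*=\gamma$. Moves of the first two kinds start new rounds, and at most $2n$ moves of the third kind occur in succession. By Proposition 3, the process stops after $O(\Lambda^n/\varepsilon)$ moves, at some point $\bar x$.

By (1) and Lemma 2.1(i), $\bar x_i$ minimizes $q_i(t)-h_it$ over $\{0,\dots,J\}$ for a computable $h_i$ within distance $1$ of $-(C\bar x)_i$. By Lemma 2.1(iii), it minimizes $p_i(t)-h_i't$ for some $h_i'$ with $|h_i'+(C\bar x)_i|\le\frac32<\varepsilon\|C\|$. Put $a_i'=a_i-h_i'-(C\bar x)_i$ and undo the scaling. □

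We finally compare the necessary condition with global optimality. As in [3], we start from quadratic congruences. A shear of the integer lattice removes the mixed cubic term.

**Theorem 3.3.** *Fix $n\ge2$, $m\ge4$ and a rational matrix of cross terms $C\ne0$. Deciding whether the optimal value of $(POP)_I$ is at most a given rational number is NP-complete.*

*Proof.* Membership in NP is clear. Manders and Adleman [10] proved that the following problem is NP-complete: given positive integers $r,d,\ell$, is there an integer $u$ with $0<u<\ell$ and $u^2\equiv r\pmod d$?

Put $M=\ell^2+r+d$, $B=10M^2$ and $J=B\ell-B/2$. For $x,y\in\{0,\dots,J\}$, let

$$u=y-x,\qquad v=x-Bu,\qquad s=\frac xB=u+\frac vB,\qquad t=\frac y{B+1},$$

and define

$$\Phi(x,y)=(dv+r-s^2)^2+\frac{2d\,v^2(2s+t)}{3B(B+1)} . \tag{7}$$

Both terms are nonnegative. Since $v=B(B+1)(s-t)$, we also have

$$\Phi(x,y)=(dv+r)^2-2rs^2+s^4-\tfrac23\,d\,B(B+1)(s^3-t^3).$$

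Thus $\Phi$ is a quartic whose only mixed term is $-2d^2B(B+1)xy$.

Suppose $0<u<\ell$ and $u^2=r+dv$ with $v$ an integer. Then $|v|\le M$, so $x=Bu+v$ and $y=x+u$ are feasible. Moreover $|u^2-s^2|\le2\ell M/B\le\frac15$, and (7) gives $\Phi\le\frac1{25}+\frac1{50}<\frac14$.

Conversely, suppose $\Phi(x,y)\le\frac14$. Then $|dv+r-s^2|\le\frac12$ and $0\le s\le\ell-\frac12$, so $|v|\le M$. Hence $|s-u|\le M/B$, which gives $0\le u<\ell$ and $|u^2-s^2|\le\frac15$. The integer $dv+r-u^2$ has absolute value less than $1$, so it is zero. If $u=0$, then $x=v=-r/d<0$, which is impossible. So $u$ solves the congruence problem.

It remains to match $C$. We may assume $c_{12}\ne0$. Multiply $\Phi$ and the threshold by a positive number so that the mixed coefficient becomes $-|c_{12}|$. Put $x_1=x$, and put $x_2=y$ if $c_{12}<0$ and $x_2=J-y$ otherwise. For $j>2$, take $p_j(x_j)=\gamma Jx_j$, which forces $x_j=0$ at every global minimizer. Finally, absorb the constant term into the threshold. □

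**Corollary 2.** *Under the assumptions of Theorem 3.3, no condition that can be checked in polynomial time is both necessary and sufficient for global optimality, unless* NP = coNP.

*Proof.* With such a condition, a global minimizer whose value exceeds the threshold would certify a negative answer in Theorem 3.3. □

**Remark 1.** For $n=2$, the degree in Theorem 3.3 cannot be lowered unless P = NP, by [4].

## 4. Numerical examples

The first two examples show the purpose of Steps 4 and 3 of the algorithm. The third illustrates Theorem 3.3.

**Example 1.** Let $\delta=1/(30J^2)$, and consider

$$(EP1)\qquad\min\ (x_1-x_2)(x_1-x_2-1)-\delta(x_1^3+x_2^3)\qquad s.t.\quad x\in\{0,\dots,J\}^2 .$$

Here $c_{12}=-2$. The best responses are $x_1=\min(x_2+1,J)$ and $x_2=x_1$. So $(J,J)$ is the only point satisfying $[NC1]$, and coordinate descent from the origin needs $2J$ moves.

The increments of $p_i$ are already increasing, so we may take $q_i=p_i$. With $x^0=0$, formula (6) gives $I=U_I$ and

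$$\hat g(x)=(x_1-x_2)(x_1-x_2-1)-(x_1+x_2)/D .$$

The cubic terms have disappeared, and the minimizer of this quadratic over $U_I$ is $(J,J)$.

**Example 2.** For an even positive integer $N$, consider

$$(EP2)\qquad\min\ 2N(x_1-\tfrac12)^2-2(x_1-\tfrac12)(x_2-N)+\tfrac1N(x_2-N)^2\qquad s.t.\quad x\in\{0,\dots,2N\}^2 .$$

Again $c_{12}=-2$, but the curvatures of the two variables are $4N$ and $2/N$. The continuous minimizer is $(\frac12,N)$. The points satisfying $[NC1]$ are $(0,N/2)$ and $(1,3N/2)$, both at distance at least $N/2$ from it. Once $x_1$ has been rounded, the variable of small curvature must be reoptimized, which is what a jump does.

**Example 3.** Take $(r,d,\ell)=(2,7,4)$ in the proof of Theorem 3.3. Then $M=25$, $B=6250$ and $J=21875$. The identity $3^2=2+7\cdot1$ corresponds to $(x,y)=(18751,18754)$, where $\Phi\approx2\times10^{-6}<\frac14$.

## REFERENCES

[1] C. Ari and R. Hildebrand, *Bounded integer quadratic programming via symmetric displacement covers*, preprint, arXiv:2609.17889.

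[2] C. Dang, Q. Qi and Y. Ye, *Computations and complexities of Tarski's fixed points and supermodular games*, preprint, arXiv:2005.09836.

[3] J. A. De Loera, R. Hemmecke, M. Köppe and R. Weismantel, *Integer polynomial optimization in fixed dimension*, Mathematics of Operations Research, **31** (2006), 147–153.

[4] A. Del Pia, R. Hildebrand, R. Weismantel and K. Zemmer, *Minimizing cubic and homogeneous polynomials over integers in the plane*, Mathematics of Operations Research, **41** (2016), 511–530.

[5] L. van den Dries, "Tame Topology and O-minimal Structures," Cambridge University Press, 1998.

[6] I. Ekeland, *On the variational principle*, Journal of Mathematical Analysis and Applications, **47** (1974), 324–353.

[7] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, *Tarski's theorem, supermodular games, and the complexity of equilibria*, Proceedings of ITCS, (2020).

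[8] L. Khachiyan and L. Porkolab, *Integer optimization on convex semialgebraic sets*, Discrete and Computational Geometry, **23** (2000), 207–224.

[9] D. Lokshtanov, *Parameterized integer quadratic programming: variables and coefficients*, preprint, arXiv:1511.00310.

[10] K. L. Manders and L. Adleman, *NP-complete decision problems for binary quadratics*, Journal of Computer and System Sciences, **16** (1978), 168–184.

[11] J. B. Orlin, A. P. Punnen and A. S. Schulz, *Approximate local search in combinatorial optimization*, SIAM Journal on Computing, **33** (2004), 1201–1214.

[12] J. Quan, Z. Y. Wu and G. Q. Li, *Global optimality conditions for some classes of polynomial integer programming problems*, Journal of Industrial and Management Optimization, **7** (2011), 67–78.

[13] J. Renegar, *On the computational complexity of approximating solutions for real algebraic formulae*, SIAM Journal on Computing, **21** (1992), 1008–1025.

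[14] A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM Journal on Computing, **20** (1991), 56–87.

[15] L. Wei, *Cubic optimization over three nonnegative integers is NP-hard*, preprint, arXiv:2611.07269.

[16] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Mathematische Annalen, **264** (1983), 495–515.
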